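# The Limits of Bias Reduction in Nonparametric and Varying Coefficient Regression with an Unknown Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias of a regression estimate survives later smoothing and averaging, so it matters how small it can be made and at what cost in variance. We study this question when the regression function on $[0,1]^d$ has Hölder smoothness $s$, and the design density is unknown, bounded above and below, and of smoothness $\alpha$. For $\alpha>0$ and $s\le\alpha+1$, we find the order of the least worst-case variance among all estimators with a prescribed worst-case bias, provided this bias lies between a fixed power of $1/n$ and the standard deviation. The result covers point values and averages over windows no narrower than the design spacing. It is exact except for a logarithmic factor for averages at exceptional ratios $\alpha/s$, and the lower bound holds for every $s$. When the design has no smoothness, we show for every $s$ that bias $n^{-s/d-\tau}$ costs variance $\exp\{(C+o(1))\tau^2\log^2n\}$, with an explicit $C$. The results extend to varying coefficient models defined by conditional least squares. For $\alpha>0$ and $s\le\alpha+1$, they give the minimax exponent for the integral of the regression function and the exact limit of divide-and-conquer averaging.

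**Key words and phrases:** Bias–variance trade-off; Design sparsity; Minimax rate; Undersmoothing.

## 1. Introduction

A nonparametric fit is often only the first stage of an analysis. Its noise can be averaged away in the second stage, but its bias cannot. With this motivation, Cheng, Huang, Liu and Peng (2018) combined local linear fits over a series of bandwidths. They aimed to reduce bias without inflating variance and without suffering from design sparsity. We ask how far these three aims can be met by any estimator.

When the design plays no role, the answer is known. In Gaussian white noise, worst-case bias $b$ at a point requires variance of order $(nb^{d/s})^{-1}$; see Low (1995) and Derumigny and Schmidt-Hieber (2023) for $d=1$. With a random design, local polynomial fitting follows this curve only until its windows become empty, near $b=n^{-s/d}$. If the design density is known, inverse density weighting continues along the same curve. To our knowledge, the trade-off for an unknown density has not been determined.

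The closest work concerns minimax estimation of functionals. For a mean with missing responses, the observation probability plays the role of our design density. There Robins et al. (2009) proved the lower bound $n^{-2(s+\alpha)/\{2(s+\alpha)+d\}}$ when $s+\alpha<d/2$. Robins et al. (2008, 2017) attained it by higher-order influence functions, under an additional condition on design smoothness. For densities with no smoothness, Aronow and Lopatto (2026) obtained nearly minimax rates for a variance, and Hou and Li (2026) did so for a conditional treatment effect. These papers minimize risk and do not constrain bias.

In this paper we determine the trade-off itself. Put $r_k=b^{1/\{s+(k-1)\alpha\}}$ and $\vartheta=(1-\alpha/s)_+$. For $\alpha>0$ and $s\le\alpha+1$, and for $b$ between a fixed power of $1/n$ and the usual minimax rate, the least variance at a point has order

$$\max_{k\ge1}\ \frac1{(nr_k^d)^k}\,\max\Big\{1,\frac1{nr_k^{d\vartheta}}\Big\}.$$

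The first factor is the cost of finding $k$ observations within distance $r_k$. The second is the cost of one more observation at a larger scale. The same mechanism shows that the rate of Robins et al. can be unattainable for the integral of a regression function, and it gives the boundary at which this happens when $s\le\alpha+1$.

Several tools are borrowed. Truncated multilinear expansions and cellwise comparison of mixtures come from the work of Robins et al. Moment matching and unbiased estimation of polynomial approximations go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Aronow and Lopatto (2026) apply moment matching to a random design density. Our additions are a nested least favourable prior and a determinant expansion that matches it.

Section 2 treats nonparametric regression. Section 3 treats varying coefficients and two applications. Section 4 evaluates some exponents, and Section 5 summarizes. All proofs are in the Supplement.

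## 2. Bias Reduction

We observe $n$ independent copies of $(U,Y)$, where $U\in[0,1]^d$ has density $f$ and

$$Y=m(U)+\varepsilon,\qquad \mathrm E(\varepsilon\mid U)=0.\tag{2.1}$$

Let $\|\cdot\|_s$ be the Hölder norm based on derivatives of order up to $\lceil s\rceil-1$. Fix $s>0$, $\alpha\ge0$, $L>0$, $0<\eta<1$ and $C_0\ge3$. The class $\mathcal P$ consists of all laws satisfying the following conditions.

(a) $1-\eta\le f\le1+\eta$ and, if $\alpha>0$, $\|f-1\|_\alpha\le L$.

(b) $\|m\|_s\le L$.

(c) $\mathrm E(e^{|Y|}\mid U)\le C_0$.

The target is either the value at a fixed interior point or a second-stage average over a cube $Q\subset[0,1]^d$ of side $h$:

$$\theta_0(m)=m(u_0),\qquad \theta_h(m)=h^{-d}\int_Qm(u)\,du .$$

Throughout, $h\in\{0\}\cup[n^{-1/d},1]$. For an estimator $T$, write

$$\mathrm{Bias}(T)=\sup_{P\in\mathcal P}|\mathrm E_PT-\theta_h(m)|,\qquad \mathrm{Var}(T)=\sup_{P\in\mathcal P}\mathrm{var}_P(T).$$

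The expectations include the design, since this is the bias that survives averaging over samples.

The idea of the estimator is as follows. Let $f_j$ and $g_j$ be kernel averages of $f$ and $fm$ at bandwidth $2^{-j}$. Then

$$m=\frac{g_{j_0}}{f_{j_0}}+\sum_{j>j_0}\frac{g_jf_{j-1}-g_{j-1}f_j}{f_jf_{j-1}}.$$

We expand each denominator around a pilot estimate and discard the terms that are too small to matter. Each remaining product is estimated without bias from independent subsamples. No step divides by the number of observations in a sparse window.

For $\alpha>0$ and $0<b\le1$, let $s_k=s+(k-1)\alpha$, $r_k=b^{1/s_k}$ and $\vartheta=(1-\alpha/s)_+$. Define

$$v_{k,q}=\frac{(nr_k^d)^{1-k}}{n(h\vee r_k)^d}\prod_{t=1}^q\frac1{nr_k^{d\vartheta^t}},\qquad v(b,h)=\max_{k\ge1,\ 0\le q\le1}v_{k,q}.\tag{2.2}$$

**Theorem 1.** *Let $s,\alpha,A>0$. There are constants $c,C>0$ such that the following hold for all large $n$, uniformly in $h$ and in $n^{-A}\le b\le1$.*

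*(i) If $b^2\le v(b,h)$, every estimator with $\mathrm{Bias}(T)\le cb$ has $\mathrm{Var}(T)\ge c\,v(b,h)$.*

*(ii) If $s\le\alpha+1$, there is a curve estimator $\widehat m_b$, not depending on $h$ or $Q$, such that*

$$\sup_{P,u}|\mathrm E_P\widehat m_b(u)-m(u)|\le Cb,\qquad \mathrm{Var}\{\theta_h(\widehat m_b)\}\le C\{\ell_n\,v(b,h)+b^2\}.$$

*Here $\ell_n=1$, except that $\ell_n=(\log n)^C$ when $h>0$, $\vartheta>0$ and $1/\vartheta$ is an integer.*

If $nr_k^d\ge1$, then $v_{k,q}\le v_{1,0}$. Hence only boundedly many $k$ matter, and changing $b$ by a constant factor changes $v$ by a constant factor. The two parts therefore match, up to $\ell_n$, whenever $b^2\le v$.

**Remark 1.** At a point, the classical term is $v_{1,0}=(nb^{d/s})^{-1}$. Since $ks/s_k\le1+(k-1)\vartheta$, we have

$$v_{k,q}\le v_{1,0}\,(nb^{d\vartheta/s})^{1-k-q},$$

with equality for $k=q=1$. So $v(b,0)$ is classical exactly when $nb^{d\vartheta/s}\ge1$. This always holds if the design is as smooth as the regression function.

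**Remark 2.** Let $h>0$ and $b\le h^s$. Since $r_2\le r_1^{\vartheta}$, we have

$$v(b,h)=(nh^d)^{-1}\quad\text{if and only if}\quad b\ge n^{-(s+\alpha)/d}.$$

Thus $n^{-(s+\alpha)/d}$ is the limit of bias reduction without inflating the order of the second-stage variance. No estimator passes it. When $s\le\alpha+1$ it is attained, up to the factor $\ell_n$.

Without design smoothness, the cost of passing the design spacing exceeds every power of $n$.

**Theorem 2.** *Let $\alpha=0$, $s>0$, $\tau>0$ and $\lambda=\operatorname{arccosh}(1/\eta)$. Uniformly in $h$,*

$$\inf\{\mathrm{Var}(T):\mathrm{Bias}(T)\le n^{-s/d-\tau}\}=\exp\Big[\Big\{\frac{d\tau^2}{4s\lambda}+o(1)\Big\}\log^2n\Big].$$

## 3. Extensions and Applications

### 3.1 Varying Coefficient Models

Let $X\in\mathbb R^p$, with $p$ fixed, and consider

$$Y=X^Ta(U)+\varepsilon,\qquad \mathrm E(X\varepsilon\mid U)=0.\tag{3.1}$$

Thus $a(u)$ is the conditional least squares coefficient. Put $G(u)=f(u)\mathrm E(XX^T\mid U=u)$, take $C_0\ge3\sqrt p$, and define $\mathcal P$ by the following conditions.

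(a′) $(1-\eta)I\preceq G\preceq(1+\eta)I$ and, if $\alpha>0$, each entry of $G-I$ has $\alpha$-norm at most $L$.

(b′) Each component of $a$ has $s$-norm at most $L$.

(c′) $f\le C_0$, $|X|\le C_0$ and $\mathrm E(e^{|Y|}\mid U,X)\le C_0$.

**Theorem 3.** *In model (3.1), Theorem 2 holds unchanged for $\theta_h(a_1)$. Theorem 1 holds with the maximum in (2.2) taken over $k\ge1$ and $0\le q\le p$. The logarithmic factor is allowed when $h>0$, $\vartheta>0$ and $\vartheta^{-q}$ is an integer for some $1\le q\le p$.*

**Remark 3.** Each covariate can add one scale to the least favourable configuration. Under the stronger assumption $\mathrm E(\varepsilon\mid U,X)=0$, the upper bounds still apply. So do the lower bounds of Section 2, by appending independent standardized covariates with zero coefficients. We do not claim the lower bounds with $q\ge2$ under that assumption.

### 3.2 The Integral of the Regression Function

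The next two results apply to model (3.1), and to model (2.1) with $p=1$ and $a_1=m$. Define

$$\nu_{k,q}=\frac{(k+q)s_k}{2s_k+d\,(k-1+\sum_{t=1}^q\vartheta^t)},\qquad \nu=\min_{k\ge1,\ 0\le q\le p}\nu_{k,q}.$$

**Corollary 1.** *Let $s,\alpha>0$. The minimax mean squared error for $\int_{[0,1]^d}a_1$ is at least $cn^{-2\nu}$. If $s\le\alpha+1$, it is at most $C\ell_nn^{-2\nu}$. Moreover, $\nu=1/2$ if and only if $s+\alpha\ge d/2$. If $s+\alpha<d/2$, then*

$$\nu=\frac{2(s+\alpha)}{2(s+\alpha)+d}\quad\text{if and only if}\quad\frac\alpha s\ge\frac12-\frac{s+\alpha}d,\tag{3.2}$$

*and $\nu$ is strictly smaller otherwise.*

For $d\le2$, the inequality $s+\alpha<d/2$ forces $s<1$. The corollary then gives the minimax exponent throughout that range.

### 3.3 Averaging over Subsamples

Divide $N=Mn$ observations into $M$ groups of size $n$. Apply one estimator of $a_1(u_0)$ to each group and average the results. Zhang, Duchi and Wainwright (2015) and Shang and Cheng (2017) studied how small the groups may be for particular smoothers. The following result covers every choice of estimator.

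**Corollary 2.** *Let $\alpha>0$, $s\le\alpha+1$, $n\to\infty$ and $N\le n^A$ for a fixed $A$. Some such average has worst-case mean squared error $O(N^{-2s/(2s+d)})$ if and only if*

$$\liminf\ n\,N^{-\vartheta d/(2s+d)}>0.$$

## 4. Numerical Illustration

Table 1 evaluates the formulas of Corollary 1 for $d=5$, $s=1$ and $p=1$. The exponent $\nu_{2,0}$ is the one displayed in (3.2). It is minimax down to $\alpha=1/4$. In the rows below that value, a two-scale configuration determines the rate.

Table 1: Minimax exponents for the integral of a Lipschitz regression function.

| $\alpha$ | $\nu_{2,0}$ | $\nu$ | minimizing $(k,q)$ |
|---|---|---|---|
| 0.50 | 0.375 | 0.375 | (2, 0) |
| 0.25 | 0.333 | 0.333 | (2, 0), (2, 1) |
| 0.10 | 0.306 | 0.282 | (2, 1) |
| 0.05 | 0.296 | 0.260 | (3, 1) |
| 0.01 | 0.288 | 0.229 | (7, 1) |

## 5. Summary

Design sparsity limits bias reduction for every estimator, and design smoothness sets the price of passing the design spacing. At a single point the new regimes have large variance. They become relevant after second-stage smoothing or averaging over samples, where they determine the attainable rates.

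For $\alpha>0$ and $s>\alpha+1$, only the lower bound has been proved. The estimators also require the parameters of the class. Adaptation to these parameters remains open.

## Supplement: Proofs

We prove Theorem 3. When $p=1$, all laws used in the lower bounds have $X\equiv1$, so Theorems 1 and 2 follow as well. Constants depend only on the class, $A$, $\tau$ and $u_0$.

### S.1 The lower bound for $\alpha>0$

Suppose two priors on $\mathcal P$ give the target $\theta$ means $\pm\Delta$. Let $\mathbb Q_\pm$ be the mixture laws of the sample, and put $H^2=\int(\sqrt{d\mathbb Q_+}-\sqrt{d\mathbb Q_-})^2$. If $\mathrm{Bias}(T)\le|\Delta|/2$, the Cauchy–Schwarz inequality gives

$$\Delta^2\le(\mathrm E_+T-\mathrm E_-T)^2\le2H^2(\mathrm E_+T^2+\mathrm E_-T^2).$$

Also $\mathrm E_\pm T^2\le\mathrm{Var}(T)+3\mathrm E_\pm\theta^2$. Hence

$$\mathrm{Var}(T)\ge\frac{\Delta^2}{4H^2}-3\max_\pm\mathrm E_\pm\theta^2.\tag{S.1}$$

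**Step 1: a family of laws.** Under the base law $P_0$, the following variables are independent: $U$ is uniform, $Y$ is a fair sign, $X_1=1$, and $X_2,\dots,X_p$ are uniform on $\{0,\pm\sqrt{3/2}\}$. Then $\mathrm E_0XX^T=I$, and the products $X_iX_j$, $i\le j$, are linearly independent. So there is a linear map $B\mapsto\chi_B$ with $\mathrm E_0\{\chi_B(X)XX^T\}=B$ for every symmetric $B$.

Suppose $G-I$ and $\gamma$ are uniformly small and $\int G_{11}=1$. Then

$$1+\chi_{G(u)-I}(x)+y\,x^T\gamma(u)\tag{S.2}$$

is a density with respect to $P_0$, and it is at least $1/2$. This law has design matrix $G$, design density $G_{11}$ and coefficient $a=G^{-1}\gamma$.

Let $\epsilon>0$ be a small constant. In Steps 2–5, the other constants do not depend on $\epsilon$.

**Step 2: the dominant term.** Suppose first that $v=v_{1,0}$. Take $G=I$ and $\gamma=(\pm\epsilon b\Psi,0,\dots,0)^T$, where $\Psi$ is a smooth bump of scale $h\vee r_1$ that equals one on $Q$, or at $u_0$. Then $\Delta=\epsilon b$ and $H^2\le C\epsilon^2b^2/v$. Since $b^2\le v$, (S.1) proves the claim for small $\epsilon$.

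Otherwise, after dropping factors that are at most one, $v=v_{k,q}$ for a pair with $k+q\ge2$ and $nr_k^{d\vartheta^q}<1$. Here $\vartheta^0=1$. If $h>0$ we may assume $k\ge2$, because $r_2\le r_1^\vartheta$ gives $v_{1,q}\le v_{2,q-1}$. Choose parameters as follows.

- If $q\ge1$, let $\bar k=k$ and $\bar q=q$. For $0\le t\le q$, let $R_t$ be $r_k^{\vartheta^t}$ rounded down to a power of two. Then $R_{t+1}/R_t\to\infty$.
- If $q=0$, let $\bar k=k-1$ and $\bar q=1$. Let $R_0=R_1$ be $r_k$ rounded in the same way.

Put $\delta_t=\epsilon R_t^\alpha$ for $t<\bar q$, and $\delta_{\bar q}=\epsilon R_{\bar q}^s$. When $q\ge1$ we have $\alpha+s\vartheta=s$. In both cases it follows that

$$nR_{\bar q}^d\le1,\qquad \delta_t\cdots\delta_{\bar q}\le C\epsilon R_t^s,\qquad \beta:=\delta_0^{\bar k}\delta_1\cdots\delta_{\bar q}\asymp\epsilon^{\bar k+\bar q}b.\tag{S.3}$$

**Step 3: the priors.** If $h>0$, pack $Q$ with $\lfloor h/R_{\bar q}\rfloor^d$ cubes of side $R_{\bar q}$, called top cells. Subdivide them successively into level-$t$ cells of side $R_t$. If $h=0$, use one cell at each level, centred at $u_0$.

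Let $\Phi\ge0$ be a smooth bump with small support in the unit cube, equal to one at the centre. Let $\Phi',\Phi''$ be translates such that the three supports are disjoint and interior. Set $\varphi=\Phi-(\Phi'+\Phi'')/2$. Then $\int\varphi=0$, $\int\varphi^l>0$ for $l\ge2$, and $\int\Phi\varphi^l>0$ for $l\ge1$. A subscript $c$ denotes rescaling to the cell $c$. Define

$$\phi_0=\delta_0\sum_{c\text{ of level }0}\zeta_c\varphi_c,\qquad \phi_t=\delta_t\sum_{c\text{ of level }t}\sigma_c\Phi_c\quad(1\le t\le\bar q).$$

With matrix units $E_{ij}$ and unit vectors $\mathbf e_i$, use (S.2) with

$$G=I+\phi_0E_{11}-\sum_{t=1}^{\bar q-1}\phi_t(E_{t,t+1}+E_{t+1,t}),\qquad\gamma=\phi_{\bar q}\mathbf e_{\bar q}.$$

Expand $a=\sum_{l\ge0}(I-G)^l\gamma$. Since $G$ is tridiagonal, a monomial whose smallest index is $t$ is divisible by $\phi_t\cdots\phi_{\bar q}$. These monomials sum to $\phi_t\cdots\phi_{\bar q}$ times a fixed analytic function of $\phi_t,\dots,\phi_{\bar q-1}$. By (S.3), the derivatives of order $l$ of this sum are $O(\epsilon R_t^{s-l})$. Thus the components of $a$ have $s$-norm $O(\epsilon)$. The entries of $G-I$ have $\alpha$-norm $O(\epsilon)$. All these laws therefore belong to $\mathcal P$.

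Start with independent fair signs $\sigma_c$ and independent arcsine variables $\zeta_c\in[-1,1]$. For a level-0 cell $c$, let $\Pi_c$ be the product of the signs of its $\bar q$ ancestors. Relative to this starting law, the two priors have densities

$$\prod_{c\text{ of level }0}\{1\pm\Pi_cT_{\bar k}(\zeta_c)\},\tag{S.4}$$

where $T_l$ is the Chebyshev polynomial. Under the arcsine law, $T_l$ is orthogonal to polynomials of lower degree, and $\mathrm E\{\zeta^lT_l(\zeta)\}=2^{-l}$.

**Step 4: separation.** Cramer's rule gives $a_1=\phi_1\cdots\phi_{\bar q}/(\Omega+\Omega'\phi_0)$. Here $\Omega,\Omega'=1+o(1)$ are polynomials in the squares $\phi_t^2$, $t\ge1$, so they are not random. In a level-0 cell $c$, the means $\mathrm E_\pm a_1(u)$ are therefore opposite, and

$$\mathrm E_+a_1(u)=|\phi_1\cdots\phi_{\bar q}|(u)\,\{-\delta_0\varphi_c(u)/2\}^{\bar k}+o(\beta).$$

This gives $|\Delta|\asymp\beta$ when $h=0$. When $h>0$, the average over a top cell of the product of bump profiles converges to $(\int\Phi)^q\int\varphi^k>0$ if $q\ge1$. If $q=0$, it equals $\int\Phi\varphi^{\bar k}>0$. So again $|\Delta|\asymp\beta$.

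Top cells are independent under each prior, and $\sup|a_1|=o(1)$. The prior variance of $\theta$ is thus $o(1)$ when $h=0$, and $o\{(R_{\bar q}/h)^d\}$ when $h>0$. Both are $o(v)$. Hence

$$\mathrm E_\pm\theta^2\le\{C\epsilon^2+o(1)\}v.\tag{S.5}$$

**Step 5: distance.** The allocation of observations to top cells has the same distribution under every law considered. Condition on it. The mixtures then factor over top cells, and $H^2$ is subadditive.

In a top cell with $N$ observations, let $W_\pm\ge2^{-N}$ be the two mixture densities. Multiply the $N$ factors (S.2). This gives at most $C^N$ monomials in the prior variables, and each observation contributes at most one variable to a monomial.

Within the cell, the difference of the densities (S.4) is

$$2\sum_{|S|\text{ odd}}\ \prod_{c\in S}\Pi_cT_{\bar k}(\zeta_c).$$

For each such $S$, descend from the top cell, always choosing a subcell that contains an odd number of members of $S$. This gives a chain $c_0\subset c_1\subset\dots\subset c_{\bar q}$ with $c_0\in S$. A monomial is orthogonal to the term for $S$ unless it is divisible by $\zeta_{c_0}^{\bar k}\sigma_{c_1}\cdots\sigma_{c_{\bar q}}$.

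Consequently $|W_+-W_-|\le C^N\beta$. The difference vanishes unless, for some chain, there are $\bar k+\bar q$ distinct observations with $\bar k$ in $c_0$ and one in each $c_t$, $t\ge1$. Apply a union bound over chains and ordered tuples, together with the binomial bound

$$\mathrm E\{C^NN(N-1)\cdots(N-l+1)\}\le(CnR_{\bar q}^d)^l\exp(CnR_{\bar q}^d).$$

With $M_0\asymp(1\vee h/R_0)^d$ level-0 cells in all, we obtain

$$H^2\le C\beta^2M_0(nR_0^d)^{\bar k}\prod_{t=1}^{\bar q}nR_t^d\le C\beta^2/v.$$

Now (S.1) and (S.5) prove part (i) for small $\epsilon$. ∎

### S.2 The upper bound for $\alpha>0$

**Step 1: pilot estimates.** From half of the sample, form histogram estimates of $G$ and $Ga$ on cubes of side about $n^{-1/(2d)}$. These give estimates $\widetilde G$ and $\widetilde a$. Reset them to $I$ and $0$ wherever $\|\widetilde G^{-1}\|$ or $|\widetilde a|$ exceeds a large constant. By Bernstein's inequality, their uniform errors are at most $n^{-c_1}$, for some $c_1>0$, outside an event of probability $\exp(-n^c)$.

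The estimator below has conditional second moment bounded by a power of $n$, so the exceptional event is negligible. Condition on a good pilot. We show that the conditional bias is $O(b)$. Removing the conditioning then adds only $O(b^2)$ to the variance.

Let $\kappa_j(u,\cdot)$ be the kernel of orthogonal projection onto polynomials of degree at most $s+\alpha$ on dyadic cubes of side $2^{-j}$. Put $j_0=\lfloor c_1\log_2n/(s\vee\alpha)\rfloor$. Fix $u$ and suppress it from the notation. Define $p\times(p+1)$ matrices $M_{j_0}=(I,0)$ and

$$M_j=(F_j,g_j)=\widetilde G^{-1}\mathrm E\{\kappa_j(u,U)\,X\,(X^T,\ Y-X^T\widetilde a)\},\qquad j>j_0.$$

Call $M_j-M_{j-1}$ the increment of level $j$. Let $\mu=a(u)-\widetilde a$ and $e_j=g_j-F_j\mu$. We claim that

$$\|F_j-F_{j-1}\|\le C2^{-j\alpha}\quad(j>j_0),\qquad |e_j|\le C2^{-js}\quad(j\ge j_0).\tag{S.6}$$

The first bound, and the second at $j_0$, follow from Taylor's theorem and the accuracy of the pilot. For $j>j_0$,

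$$e_j=\widetilde G^{-1}\int\kappa_j(u,w)G(w)\{a(w)-a(u)\}\,dw.$$

The function $G(w)\{a(w)-a(u)\}$ is a polynomial of degree at most $s+\alpha$ that vanishes at $u$, plus $O(|w-u|^s+|w-u|^{1+\alpha})$. This proves (S.6), and it is the only use of $s\le\alpha+1$. In particular, all increments and all $F_j-I$ are $O(n^{-c})$.

**Step 2: expansion.** Telescoping $F_j^{-1}g_j\to\mu$ and using the Schur complement formula gives

$$\mu_1=\sum_{j>j_0}\sum_{l=1}^p\frac{(F_j^{-1})_{1l}}{\det F_{j-1}}\ \det\begin{pmatrix}M_{j-1}\\ \text{row }l\text{ of }M_j-M_{j-1}\end{pmatrix}.\tag{S.7}$$

In each determinant, subtracting the first $p$ columns times $\mu$ from the last replaces $g$ by $e$. The determinant is therefore $O(2^{-js})$.

Replace the scalar ratio in (S.7) by its Taylor polynomial of degree $K-1$ in $F_j-I$ and $F_{j-1}-I$. For a large fixed $K$, the total error is $O(n^{-A})$. Write both matrices as sums of increments. Each resulting term, called a *root*, is a bounded constant times the determinant times $k-1<K$ increment entries, of levels $y_1,\dots,y_{k-1}\le j$.

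Call the last row of the determinant frozen and the other rows free. Repeatedly lower a free row of highest level by one, until all free rows reach level $j_0$. By multilinearity, the term equals the final term, called its *leaf*, plus one *child* for each lowering step.

In the child produced by lowering a row from level $i$, that row is replaced by its increment and becomes frozen. The other free rows have level $i$ or $i-1$. Treat each child in the same way. The process stops after at most $p$ generations.

A node of generation $q$ has index

$$\mathbf i=(j;\ y_1,\dots,y_{k-1};\ i_1,\dots,i_q),\qquad y_l\le j,\quad i_q\le\dots\le i_1\le i_0:=j.\tag{S.8}$$

Boundedly many nodes share an index. The leaf of a node is a bounded linear combination of products of $k+q$ increment entries, one for each coordinate of $\mathbf i$.

Let $|\mathbf i|$ be the sum of the coordinates. Make the same column operation as before and expand along the last column. By (S.6), the node is $O(2^{-\Lambda(\mathbf i)})$, where

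$$\Lambda(\mathbf i)=\alpha|\mathbf i|+\begin{cases}(s-\alpha)i_q,&\alpha<s,\\(s-\alpha)j,&\alpha\ge s.\end{cases}$$

**Step 3: the estimator and its bias.** Put $D=\log_2(1/b)$, $x_k=D/s_k$ and $Z=\{\vartheta^tx_k:1\le k\le K+p,\ 0\le t\le p\}$. Let $\omega(\mathbf i)$ be the sum of $2\log_2\{1+\operatorname{dist}(x,Z)\}$ over the coordinates $x$ of $\mathbf i$. Then $\sum_{\mathbf i}2^{-\omega(\mathbf i)}\le C$.

Keep a node if its parent, if any, is kept and $\Lambda(\mathbf i)\le D+\omega(\mathbf i)$. The sum of all roots differs from the sum of the kept leaves by the first discarded nodes on each branch. These total at most $Cb\sum2^{-\omega(\mathbf i)}\le Cb$.

Kept nodes have $j=O(\log n)$. So there are at most $(\log n)^C$ of them, and $\omega=O(\log\log n)$ on each.

Split the second half of the sample into $K+p$ groups. In each product, estimate the $l$th factor by its sample version from group $l$. Define $\widehat a_1(u)$ as $\widetilde a_1(u)$ plus the estimated leaves of the kept nodes. Every product is estimated without bias, so the conditional bias is $O(b)$.

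**Step 4: a linear program.** Fix $k,q$. Consider the polytope of nonnegative real indices satisfying (S.8), with $\Lambda\le D$ for the index and for each of its ancestors. Let $\mathbf z_{k',q'}$ have $k'$ coordinates equal to $x_{k'}$, followed by $\vartheta x_{k'},\dots,\vartheta^{q'}x_{k'}$.

**Lemma.** *Let $k+q\ge2$ and $\varrho\in\{0,1\}$, with $\varrho=1$ if $\alpha\ge s$. On this polytope, $O(\mathbf i)=|\mathbf i|-\varrho j$ is maximized at some $\mathbf z_{k',q'}$ with $k'+q'=k+q$ and $q'\le q$. The maximizer is unique unless $\varrho=1$, $\vartheta>0$ and $\vartheta^{-t}$ is an integer for some $1\le t\le q$.*

*Proof.* If $\alpha\ge s$, combine $sj+\alpha O\le D$ with $O\le(k+q-1)j$. The unique maximizer is $\mathbf z_{k+q,0}$.

Let $\alpha<s$, and let $S_t$ be the sum of the coordinates through generation $t$. The constraints give

$$S_0\le D/\alpha-(s/\alpha-1)j,\qquad S_t\le(k+t)j,\qquad S_t\le\vartheta S_{t-1}+D/s.$$

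For $k\le k'\le k+q$ and $q'=k+q-k'$, the last two bounds yield

$$O\le(k'\vartheta^{q'}-\varrho)j+(D/s)\sum_{0\le t<q'}\vartheta^t.$$

Use this bound on $x_{k'+1}\le j\le x_{k'}$ when $q'\ge1$, and on $0\le j\le x_{k+q}$ when $q'=0$. For $j\ge x_k$, the first and third bounds give a strictly decreasing affine bound.

These pieces join continuously. At $j=x_{k'}$ the bound is attained by the feasible point $\mathbf z_{k',q'}$, and by no other. The first slope is positive and the slopes decrease from left to right. The maximum is therefore at a breakpoint, and it is unique unless a slope vanishes. ∎

By Hoffman's (1952) theorem, the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix. Hence, with $\mathbf z$ the maximizer above, kept indices satisfy

$$O(\mathbf i)\le O(\mathbf z)+C\log\log n.\tag{S.9}$$

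Suppose $\mathbf z$ is unique. The polytope is a dilate of a fixed one, so $O\le O(\mathbf z)-c\|\cdot-\mathbf z\|$ on it. The coordinates of $\mathbf z$ lie in $Z$, so $\omega(\mathbf i)\le C\log(2+\|\mathbf i-\mathbf z\|)$. Kept indices therefore satisfy

$$O(\mathbf i)\le O(\mathbf z)-c\|\mathbf i-\mathbf z\|+C\log(2+\|\mathbf i-\mathbf z\|).\tag{S.10}$$

**Step 5: variance.** The values at $u$ and $u'$ of an estimated increment entry of level $j$ have absolute covariance at most

$$Cn^{-1}\big[2^{jd}\mathbf 1\{\|u-u'\|_\infty\le2^{1-j}\}+1\big].\tag{S.11}$$

Set $\varrho=0$ if $h\le r_1$, and $\varrho=1$ otherwise. Write each estimated factor as its mean plus a centred part.

Consider first a product of centred parts only. By independence and (S.11), its image under $\theta_h$ has variance at most $CB(\mathbf i)$, where

$$B(\mathbf i)=n^{-(k+q)}h^{-d\varrho}\,2^{dO(\mathbf i)}$$

and $h^0=1$. When $\varrho=1$, this follows by integrating the covariance of the finest factor and bounding the others by their suprema.

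We have $B(\mathbf z_{k',q'})=v_{k',q'}$, except when $\varrho=1$ and $r_{k'}>h$. In that case $nr_{k'}^d\ge1$, so $B(\mathbf z_{k',q'})\le(nh^d)^{-1}=v_{1,0}$. Thus $B(\mathbf z)\le v$ always.

Now sum standard deviations over kept indices with $k+q\ge2$. By (S.10) the sum is $O(\sqrt v)$ when the maximizers are unique. Otherwise (S.9) gives $\sqrt v\,(\log n)^C$. The lemma omits the case $\alpha\ge s$, $\varrho=0$. There $s|\mathbf i|\le\Lambda(\mathbf i)$ gives $B(\mathbf i)\le n^{1-k-q}v_{1,0}(\log n)^C$, which is negligible.

Next consider a product in which some, but not all, factors are replaced by their means. Each mean is $O(n^{-c})$. In bounding the variance, we may raise the finest remaining level to $j$. The remaining levels then form an index obtained by deleting coordinates other than $j$, and deletion preserves the constraints. The variance is therefore at most $n^{-c}v(\log n)^C$. All such products together are negligible.

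Finally, the leaves with $k+q=1$ are $(g_j-g_{j-1})_1$. Those with $j\le x_1$ are all kept, and their estimates telescope. Only boundedly many others are kept, all with $j\le x_1+C$. Bound (S.11) also holds for the telescoped sum, so these leaves contribute variance $O(v_{1,0})$. This proves part (ii). ∎

### S.3 The case $\alpha=0$

Write $b=n^{-s/d-\tau}$.

**Lower bound.** Put $\xi=d\tau/(2s)$ and $r=n^{-(1+\xi)/d}$. Use the cells and priors of S.1 with $\bar q=1$, $R_0=R_1=r$, $\delta_0=\eta$ and $\delta_1=\epsilon r^s$. This time let $\varphi$ take the values $\pm1$, have mean zero, and equal one on the support of $\Phi$.

Use the density $1+\phi_0+y\phi_1$ with respect to $P_0$. Then $G=(1+\phi_0)I$, $a_1=\phi_1/(1+\eta\zeta_c)$ on the cell $c$, and the other coefficients vanish. These laws lie in $\mathcal P$. Under the arcsine law,

$$\mathrm E\frac{T_{\bar k}(\zeta)}{1+\eta\zeta}=\frac{(-1)^{\bar k}e^{-\lambda\bar k}}{\sqrt{1-\eta^2}},$$

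so $|\Delta|\asymp r^se^{-\lambda\bar k}$. We can thus ensure $|\Delta|\ge2b$ with $\bar k=\tau\log n/(2\lambda)+O(1)$.

The mixture densities coincide unless some cell holds at least $\bar k$ observations. Hence $H^2\le2r^{-d}n^{-\xi\bar k}$, and (S.1) gives

$$\log\mathrm{Var}(T)\ge\frac{d\tau^2}{4s\lambda}\log^2n-O(\log n).$$

**Upper bound.** Fix $u$, and let $Q_j$ be its dyadic cube of side $2^{-j}$. Let $\psi_j$ be an orthonormal basis of the polynomials of degree less than $s$, under the uniform law on $Q_j$. Put

$$A_j=2^{jd}\int_{Q_j}G\otimes\psi_j\psi_j^T,\qquad \gamma_j=2^{jd}\int_{Q_j}Ga\otimes\psi_j,\qquad m_j=\{\mathbf e_1\otimes\psi_j(u)\}^TA_j^{-1}\gamma_j.$$

The spectrum of $A_j$ lies in $[1-\eta,1+\eta]$. Polynomial reproduction gives $|m_j-a_1(u)|\le C2^{-js}$. With $m_{-1}=0$ and $A_{-1}=I$, Cramer's rule gives

$$m_j-m_{j-1}=N_j/(\det A_j\det A_{j-1}),\qquad |N_j|\le C2^{-js}.$$

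Here $N_j$ is a polynomial of bounded degree, with bounded coefficients, in the entries of $A_j,A_{j-1},\gamma_j,\gamma_{j-1}$.

Let $t(z)=2z/\{\eta(1+z^2)\}$, so that $t(e^{-\lambda})=1$. Define

$$\Psi(z)=\prod_{l\in\{j-1,j\}}\det\{I+t(z)(A_l-I)\}^{-1}=\sum_{i\ge0}\Psi_iz^i.$$

Each eigenvalue contributes a factor $(1+z^2)/(1+2xz+z^2)$ with $|x|\le1$. This factor is analytic in the unit disc and bounded by $2(1-|z|)^{-2}$. Cauchy's estimate therefore gives $|\Psi_i|\le C(1+i)^C$.

Moreover, $\Psi_i$ is a polynomial of degree at most $i$ in the matrix entries. Its absolute coefficients sum to at most $C^{i+1}$. This follows from Cauchy's estimate with the entries in the unit polydisc and $z$ in a small fixed disc.

Choose $J$ with $2^{-Js}\asymp b$ and $|m_J-a_1(u)|\le b/2$. For $0\le j\le J$, truncate the series for $\Psi(e^{-\lambda})$ at

$$k_j=\lceil\lambda^{-1}\log(2^{-js}/b)+C'\log\log n\rceil,$$

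and multiply by $N_j$. For large $C'$, the total truncation error is at most $b/2$.

Estimate every monomial without bias from $O(\log n)$ independent groups of equal size. Each estimated entry has second moment at most $C\log n\max(1,2^{jd}/n)$. The resulting estimator has bias at most $b$, and

$$\log\mathrm E\,\widehat a_1(u)^2\le\max_{j\le J}k_j\log_+(2^{jd}/n)+O(\log n\log\log n).$$

Writing $2^{jd}=n^{1+\xi}$, the leading term is at most

$$\lambda^{-1}\max_{\xi\ge0}\xi(\tau-s\xi/d)\log^2n=\frac{d\tau^2}{4s\lambda}\log^2n.$$

Averaging over $u$ preserves both bounds. This completes the proof of Theorems 1–3. ∎

### S.4 Proofs of the corollaries

**Corollary 1.** Take $h=1$. Then $b^2=v_{k,q}$ exactly when $b=n^{-\nu_{k,q}}$, so $b=n^{-\nu}$ solves $b^2=v(b,1)$. Parts (i) and (ii) give the two risk bounds. The argument of Remark 2, which holds for every $p$, gives the condition for $\nu=1/2$.

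Let $s+\alpha<d/2$ and $b=n^{-\nu_{2,0}}$. Then $r_2^d=n^{-\xi}$ with $\xi=2d/(d+2s+2\alpha)\in(1,2)$. We have $\nu=\nu_{2,0}$ exactly when no $v_{k,q}$ exceeds $v_{2,0}$. The inequality $v_{2,1}\le v_{2,0}$ is equivalent to $\vartheta\xi\le1$, which is the condition in (3.2).

Suppose this condition holds. Then $v_{k,q}\le v_{k,0}$ for $k\ge2$, while $v_{1,q}\le v_{2,q-1}$ for $q\ge1$. The sequence

$$\log_n(nv_{k,0})=(k-1)(\xi s_2/s_k-1)$$

is concave in $k$ and increases from $k=1$ to $k=2$. It does not increase from $k=2$ to $k=3$, because $\alpha/s\ge(\xi-1)/\xi\ge(\xi-1)/2$. So its maximum is at $k=2$. ∎

**Corollary 2.** Averaging preserves bias and divides variance by $M$. Take $h=0$ and $b=N^{-s/(2s+d)}$, so that $v_{1,0}=Mb^2$. The stated condition says that $nb^{d\vartheta/s}$ is bounded away from zero. In that case Remark 1 gives $v=O(v_{1,0})$, and part (ii) gives the rate.

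Conversely, the rate requires bias $O(b)$ and variance $O(v_{1,0})$ in each group. If $nb^{d\vartheta/s}\to0$ along a subsequence, then $v_{1,1}/v_{1,0}\to\infty$ and $v_{1,1}\to\infty$. Part (i), applied at a constant multiple of $b$, gives a contradiction. ∎
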